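\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Pc}{\mathscr{P}}
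\newcommand{\Ms}{\mathscr{M}}
\newcommand{\Ks}{\mathscr{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}

\title{Relaxed Equilibria for Time-Inconsistent Mean Field Games with Drift Control: A Parametrix Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang and Zhou on the existence of relaxed equilibria in finite-horizon time-inconsistent mean field games. Actions lie in a compact set and control the drift of a uniformly elliptic diffusion whose volatility is Lipschitz in the state. The data are bounded and are continuous in the action and the population law, and the rewards are Lipschitz in the evaluation time. We expand expected rewards in a series built from one explicit Gaussian kernel. Each term is continuous under weak-$*$ convergence of policies. This gives the continuity of both the Hamiltonian and the population flow, and hence a fixed point. The identity behind the series also verifies the equilibrium condition. No regularity theory for parabolic equations is used. The proof covers terminal rewards that are only measurable in the state, volatilities that are only measurable in time, and all initial laws with a finite second moment.
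\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}, describe a large population through one agent who reacts to a flow of distributions. The flow is an equilibrium when the agent's reaction reproduces it. General existence results usually allow randomized, or relaxed, controls, which provide the convexity and compactness needed for a fixed-point theorem. This method was used by Borkar and Ghosh \cite{BG} for stochastic differential games and by Lacker \cite{Lacker} for MFGs.

When rewards depend on the time at which they are evaluated, as under non-exponential discounting, the agent's problem is \emph{time-inconsistent}. Optimality is then replaced, after Strotz \cite{Strotz}, by the requirement that no temporal self gains to first order from a short deviation. For diffusions this leads to an equilibrium Hamilton--Jacobi--Bellman (EHJB) equation \cite{BKM,Yong}. Wang, Yu, Zhang, and Zhou \cite{WYZZ} obtain relaxed equilibria for a single agent by adding an entropy term and letting its weight vanish. Bayraktar, Wang, Yu, and Zhang \cite{BWYZ} do the same for MFGs with data that are Lipschitz in the state. More recently, L\"u, Ma, and Wang \cite{LMW} treat a single agent with uniformly continuous data and a controlled, possibly degenerate, volatility.

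The closest work is that of Wang and Zhou \cite{WZ}. They prove existence for MFGs without regularization, and with a drift and a running reward that are only measurable in the state. They apply the Kakutani--Fan--Glicksberg theorem to pairs consisting of a policy and a flow. Most of the effort goes into continuity, because policies converge only weakly. For the value function they use $W^{1,2}_p$ estimates, Sobolev embedding, and extraction and identification of limits. For the flow they use a separate duality argument, which relies on interior H\"older estimates for Fokker--Planck densities and on Krylov's estimate. The equilibrium condition is then checked with a localized It\^o--Krylov formula.

In this paper we replace these three arguments by one calculation with Gaussian densities. Let $Z$ be the Gaussian kernel whose covariance is frozen at the end point. The classical It\^o formula shows that the expected total of a reward $f$ equals
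\begin{equation}\label{eq:intro}
Zf+ZKf+ZK^2f+\cdots,\qquad K=R+\beta\cdot D_xZ,
\end{equation}
where $\beta$ is the controlled drift and $R$ accounts for the freezing. The kernels $Z$, $D_xZ$ and $R$ are explicit, integrable, and independent of the policy. Integration against them turns weak-$*$ convergence into pointwise convergence, and multiplication by the drift turns pointwise convergence back into weak-$*$ convergence. Thus every term of \eqref{eq:intro} is continuous. Taking $f$ to be the agent's reward gives the continuity of the Hamiltonian, and taking it to be a test function gives that of the flow. Since $K$ is affine in $\beta$, the calculation also yields an exact formula for the gain from a deviation.

The result is Theorem \ref{thm:main}. It gives an equilibrium for every initial law with a finite second moment, under the boundedness, ellipticity and continuity conditions of Assumption \ref{as:main}. These hypotheses are weaker than those of \cite{WZ}; see Remark \ref{rem:compare}. Besides classical stochastic calculus, the proof uses only standard facts about Young measures and Wasserstein distances, and the fixed-point theorem.

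Several ingredients are borrowed. The set-valued map, and the final comparison between the Hamiltonians of nearby selves, come from \cite{WZ}. The series is the parametrix expansion of Levi and of McKean and Singer \cite{Friedman,MS}. The idea of applying the frozen kernel directly to an arbitrary weak solution is due to Bass and Perkins \cite{BP}; see also Menozzi \cite{Menozzi}, who allows coefficients that are measurable in time. Konakov, Kozhina, and Menozzi \cite{KKM} use the expansion to prove stability under perturbations of the coefficients in norm. Continuity of costs under weak-$*$ convergence of Markov policies is known in standard control by other methods \cite{Borkar,PY}. Our contribution is to pass to weak-$*$ limits inside the series and to obtain from it every analytic step of the existence proof. All the properties of the series that we need are proved below.

Section \ref{subsec:notation} fixes notation, and Section \ref{sec:model} describes the game and its equilibria. Section \ref{sec:existence} derives the expansion, proves its continuity, finds a fixed point, and shows that this fixed point is an equilibrium.

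\subsection{Notations}\label{subsec:notation}

Fix $T>0$ and put $Q:=[0,T]\times\R^d$. The spaces $L^p(Q)$ and the term ``a.e.'' refer to Lebesgue measure. We write $\gamma(\Sigma,\cdot)$ for the centered Gaussian density on $\R^d$ with covariance $\Sigma$, and $\Gamma$ for Euler's gamma function.

For probability measures $\rho,\rho'$ on $\R^d$, let $\Wc_p^p(\rho,\rho')\in[0,\infty]$ be the minimum of $\E|\xi-\xi'|^p$ over all couplings $\xi\sim\rho$, $\xi'\sim\rho'$. This quantity is jointly convex and weakly lower semicontinuous. The space $\Pc_2(\R^d)$ of laws with a finite second moment carries the metric $\Wc_2$. A subset on which $|x|^2$ is uniformly integrable is relatively compact. See \cite[Chapters 4 and 6]{Villani} for these facts. Given $\nu\in\Pc_2(\R^d)$, let $\Ms_\nu$ be the set of continuous flows $m:[0,T]\to\Pc_2(\R^d)$ with $m_0=\nu$, with the metric $\sup_t\Wc_2(m_t,m'_t)$.

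The letter $C$ denotes a constant that may change from line to line. It depends only on $T$, the dimensions, and the bounds in Assumption \ref{as:main}, and never on a policy or a flow.

\section{Model Setup}\label{sec:model}

The action set $U\subset\R^\ell$ is nonempty and compact, and $\Pc(U)$ is the set of probability measures on it. If the last argument of a function $g$ is an action, we set $\tilde g(\cdots,\varpi):=\int_Ug(\cdots,a)\,\varpi(da)$ for $\varpi\in\Pc(U)$. The data are an initial law $\nu\in\Pc_2(\R^d)$ and functions
$$
(b,r):Q\times\Pc_2(\R^d)\times U\to\R^d\times\R,\qquad
(\sigma,F):Q\times\Pc_2(\R^d)\to\R^{d\times d'}\times\R .
$$

\begin{Definition}
A (relaxed feedback) policy is a Borel map $\pi:Q\to\Pc(U)$. The set of policies is denoted by $\Ac$.
\end{Definition}

Under $\pi\in\Ac$ and $m\in\Ms_\nu$, the state follows
\begin{equation}\label{eq:sde}
dX_s=\beta^{\pi,m}(s,X_s)\,ds+\sigma(s,X_s,m_s)\,dW_s,\qquad
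\beta^{\pi,m}(s,x):=\tilde b(s,x,m_s,\pi(s,x)),
\end{equation}
where $W$ is a $d'$-dimensional Brownian motion. The self who starts from $X_t=x$ receives
$$
J^{\pi,m}(t,x):=\E_{t,x}\left[\int_t^T\tilde r(s-t,X_s,m_s,\pi(s,X_s))\,ds+F(t,X_T,m_T)\right].
$$
The induced population flow is $\mu^{\pi,m}_t:=\law(X_t)$, where $X$ solves \eqref{eq:sde} with $X_0\sim\nu$.

\begin{Assumption}\label{as:main}
The functions $b,\sigma,r,F$ are bounded and Borel measurable. There are $L,\eta>0$ such that, for all values of the arguments:
\begin{itemize}
\item[(i)] \textbf{Volatility:} $\sigma\sigma^T(t,x,\rho)\geq\eta I$ and $|\sigma(t,x,\rho)-\sigma(t,y,\rho)|\leq L|x-y|$.
\item[(ii)] \textbf{Evaluation time:} $|r(t,x,\rho,a)-r(s,x,\rho,a)|+|F(t,x,\rho)-F(s,x,\rho)|\leq L|t-s|$.
\item[(iii)] \textbf{Continuity:} for fixed $(t,x)$, the functions $b,r$ are continuous in $(\rho,a)$, and $\sigma,F$ are continuous in $\rho$.
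\end{itemize}
\end{Assumption}

\begin{Remark}\label{rem:compare}
Assumptions 2.1 and 3.1 of \cite{WZ} imply Assumption \ref{as:main}. They contain boundedness, measurability and (i). Their bounds on $\partial_tr$ and $\partial_tF$ give (ii). Their uniform Lipschitz conditions in $\rho$, together with continuity in $a$, give (iii). We do not need their H\"older continuity of $\sigma$ in time, any regularity of $F$ in $x$, or a moment of $\nu$ of order greater than two.
\end{Remark}

\begin{Remark}\label{rem:weak}
Equation \eqref{eq:sde} has a weak solution from any initial time and law: solve the Lipschitz equation without drift, and apply Girsanov's theorem with the bounded integrand $\sigma^T(\sigma\sigma^T)^{-1}\beta^{\pi,m}$. Formula \eqref{eq:value} below shows that $J^{\pi,m}$ and $\mu^{\pi,m}$ are the same for all weak solutions. In particular, they agree with the quantities defined through strong solutions in \cite{WZ}.
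\end{Remark}

We use the equilibrium notion of \cite[Definition 2.2]{WZ}. Let $\pi'\otimes_{t,\eps}\pi$ be the policy that equals $\pi'$ on $[t,t+\eps]\times\R^d$ and $\pi$ elsewhere.

\begin{Definition}\label{def:eq}
A relaxed mean-field equilibrium is a pair $(\pi^*,m^*)\in\Ac\times\Ms_\nu$ with the following two properties.
\begin{itemize}
\item[(a)] (Equilibrium response) For all $(t,x)\in[0,T)\times\R^d$ and $\pi'\in\Ac$,
$$
\limsup_{\eps\downarrow0}\frac{J^{\pi'\otimes_{t,\eps}\pi^*,m^*}(t,x)-J^{\pi^*,m^*}(t,x)}{\eps}\leq0 .
$$
\item[(b)] (Consistency) $m^*_t=\mu_t^{\pi^*,m^*}$ for all $t\in[0,T]$.
\end{itemize}
\end{Definition}

\section{Existence of Equilibrium by a Parametrix Argument}\label{sec:existence}

Assumption \ref{as:main} is in force throughout this section. We begin with the space in which the fixed point is sought, and then construct the expansion.

Let $\Lb:=L^1(Q;C(U))$, a separable Banach space with norm $\int_Q\max_a|\phi(s,x,a)|\,dx\,ds$. A policy acts on $\Lb$ by
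$$
\langle\phi,\pi\rangle:=\int_Q\tilde\phi(s,x,\pi(s,x))\,dx\,ds .
$$
We use the compactness theorem for Young measures in the following form: modulo equality a.e., $\Ac$ is a convex, weak-$*$ compact, metrizable subset of the unit ball of $\Lb^*$. (See \cite[Chapter IV]{Warga}; a positive integrable weight reduces Lebesgue measure on $Q$ to a finite measure.) We give $\Ac$ this topology. Since $\Ac$ is bounded in $\Lb^*$,
\begin{equation}\label{eq:pairing}
\phi^n\to\phi\text{ in }\Lb\ \text{ and }\ \pi^n\to\pi\text{ in }\Ac
\quad\Longrightarrow\quad\langle\phi^n,\pi^n\rangle\to\langle\phi,\pi\rangle .
\end{equation}

By the Burkholder--Davis--Gundy inequality, there is a constant $C_0$ such that $\E|X_t-X_s|^4\leq C_0|t-s|^2$ for all $(\pi,m)$ and all solutions of \eqref{eq:sde}. Hence every induced flow $\mu^{\pi,m}$ belongs to
$$
\Ks:=\big\{m\in\Ms_\nu:\ \Wc_4^4(m_s,m_t)\leq C_0|t-s|^2\text{ for all }s,t\in[0,T]\big\}.
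$$

\begin{Lemma}\label{lem:flows}
The set $\Ks$ is nonempty, convex and compact. The map $m\mapsto m_t(dx)\,dt$ is an affine homeomorphism from $\Ks$ onto a subset of the finite signed measures on $Q$, with the weak topology defined by $C_b(Q)$.
\end{Lemma}

\begin{proof}
The set contains the constant flow, and it is convex and closed by the properties of $\Wc_4^4$. It is equicontinuous because $\Wc_2\leq\Wc_4$. For $m\in\Ks$, each $m_t$ is the law of a sum $\xi+\zeta$ with $\xi\sim\nu$ and $\E|\zeta|^4\leq C_0T^2$. So $|x|^2$ is uniformly integrable over all these laws, and the Arzel\`a--Ascoli theorem gives compactness. The stated map is affine and continuous, and it is injective because flows are continuous in time. A continuous injection of a compact space into a Hausdorff space is a homeomorphism onto its image.
\end{proof}

Thus $\Ec:=\Ac\times\Ks$ is a nonempty, compact, convex, metrizable subset of a Hausdorff locally convex space.

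To handle running and terminal rewards together, we introduce a measure and a weight on $[0,T]$:
$$
\lambda(ds):=ds+\delta_T(ds),\qquad w(s):=(T-s)^{-1/2}\ \text{ for }s<T,\qquad w(T):=1 .
$$
The weight $w$ is $\lambda$-integrable and bounded away from zero. Let $\Bc$ be the Banach space of Borel functions on $Q$ with $\|f\|_w:=\sup_{s,x}|f(s,x)|/w(s)<\infty$. Its elements are defined at every point, and it contains all bounded Borel functions.

Fix $(\pi,m)\in\Ac\times\Ms_\nu$ and put $A(s,x):=\sigma\sigma^T(s,x,m_s)$. This matrix is Lipschitz in $x$ and satisfies $\eta I\leq A\leq\bar\eta I$, with constants independent of $s$ and $m$. For $0\leq s<l\leq T$ define the kernels
\begin{equation}\label{eq:kernels}
\begin{aligned}
Z(s,x;l,y)&:=\gamma\Big(\int_s^lA(v,y)\,dv,\ y-x\Big),&\qquad Y&:=D_xZ,\\
R(s,x;l,y)&:=\tfrac12\tr\big[(A(s,x)-A(s,y))\,D_x^2Z(s,x;l,y)\big],&\qquad K&:=R+\beta^{\pi,m}(s,x)\cdot Y,
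\end{aligned}
\end{equation}
and set them equal to zero for $l\leq s$. Only $K$ depends on $\pi$. Each kernel $k$ acts on functions by
$$
kf(s,x):=\int_Qk(s,x;l,y)f(l,y)\,dy\,\lambda(dl).
$$
Note that $kf(T,\cdot)=0$.

\begin{Lemma}[Uniform bounds]\label{lem:bounds}
Each $k\in\{Z,Y,R,K\}$ satisfies $\|kf\|_w\leq C\|f\|_w$ for $f\in\Bc$. Moreover, with $C$ independent of $j$,
\begin{equation}\label{eq:powers}
\|K^jf\|_w\leq\frac{C^j}{\Gamma(j/2)}\|f\|_w,\qquad j\geq1 .
\end{equation}
\end{Lemma}

\begin{proof}
Put $\delta=l-s$. The covariance in $Z$ lies between $\eta\delta I$ and $\bar\eta\delta I$ and does not depend on $x$. Differentiating the Gaussian density gives
$$
|D_x^iZ|\leq C\delta^{-(d+i)/2}\big(1+|y-x|^2/\delta\big)\,e^{-|y-x|^2/(2\bar\eta\delta)},\qquad i=0,1,2 .
$$
Since $|A(s,x)-A(s,y)|\leq C|y-x|$ and $b$ is bounded, all four kernels satisfy
\begin{equation}\label{eq:majorant}
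|k|\leq CG,\qquad G(s,x;l,y):=\mathbf 1_{\{l>s\}}\,(l-s)^{-1/2}\,\gamma\big(2\bar\eta(l-s)I,\ y-x\big).
\end{equation}
For $s<T$ and $j\geq1$ we have the beta integral
\begin{equation}\label{eq:beta}
\int_s^T(l-s)^{-1/2}\,\frac{(T-l)^{j/2-1}}{\Gamma(j/2)}\,dl=\Gamma(1/2)\,\frac{(T-s)^{(j+1)/2-1}}{\Gamma((j+1)/2)} .
\end{equation}
The case $j=1$, together with the atom of $\lambda$ at $T$, gives
\begin{equation}\label{eq:Gw}
\int_QG(s,x;l,y)\,w(l)\,dy\,\lambda(dl)=\Gamma(1/2)^2+w(s)\leq Cw(s).
\end{equation}
This proves the first claim. For $j\geq1$ the function $K^jf$ vanishes at time $T$, so the atom does not contribute when $K$ is applied again. Induction with \eqref{eq:beta} then gives $|K^jf(s,x)|\leq C^j\|f\|_w(T-s)^{j/2-1}/\Gamma(j/2)$ for $s<T$, which implies \eqref{eq:powers}.
\end{proof}

By \eqref{eq:powers}, the series $(I-K)^{-1}=\sum_{j\geq0}K^j$ converges in operator norm on $\Bc$, uniformly in $(\pi,m)$. We can therefore define
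\begin{equation}\label{eq:VD}
\Vc^{\pi,m}:=Z(I-K)^{-1},\qquad\Dc^{\pi,m}:=Y(I-K)^{-1},\qquad\text{with}\quad
\|\Vc^{\pi,m}f\|_w+\|\Dc^{\pi,m}f\|_w\leq C\|f\|_w .
\end{equation}
The next result identifies $\Vc^{\pi,m}f$ as a value function. The function $\Dc^{\pi,m}f$ plays the role of its gradient, but we only ever use the definition \eqref{eq:VD}.

\begin{Proposition}[Representation formula]\label{prop:rep}
Let $\pi,\pi'\in\Ac$, $m\in\Ms_\nu$ and $s<T$. Let $X$ be any weak solution of \eqref{eq:sde} on $[s,T]$ under $(\pi',m)$, with any initial law. Then $X_l$ has a Lebesgue density for every $l\in(s,T]$, and for every $f\in\Bc$,
\begin{equation}\label{eq:rep}
\E\big[\Vc^{\pi,m}f(s,X_s)\big]
=\E\int_{(s,T]}\Big[f+(\beta^{\pi,m}-\beta^{\pi',m})\cdot\Dc^{\pi,m}f\Big](l,X_l)\,\lambda(dl).
\end{equation}
\end{Proposition}

\begin{proof}
Let $K':=R+\beta^{\pi',m}\cdot Y$ be the kernel associated with $\pi'$.

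\textbf{Step 1.} Fix $s<\tau<l\leq T$ and $y\in\R^d$. The function $\gamma(\Sigma,z)$ is smooth for positive definite $\Sigma$. By the heat equation, its derivative in $\Sigma$ in a symmetric direction $B$ is $\frac12\tr(BD_z^2\gamma)$. Apply It\^o's formula to $\gamma$ and the continuous semimartingale $v\mapsto\big(\int_v^lA(u,y)\,du,\ y-X_v\big)$ on $[s,\tau]$. The drift is exactly $K'(v,X_v;l,y)$, and the stochastic integral has a bounded integrand. Hence
\begin{equation}\label{eq:ito}
\E Z(\tau,X_\tau;l,y)=\E\Big[Z(s,X_s;l,y)+\int_s^\tau K'(v,X_v;l,y)\,dv\Big].
\end{equation}

\textbf{Step 2.} We now let $\tau\uparrow l$. Let $\varphi$ be bounded and Lipschitz, and put $\delta=l-\tau$ and $\Sigma(y)=\delta^{-1}\int_\tau^lA(v,y)\,dv$. Uniformly in $\delta$, the matrix $\Sigma(y)$ is Lipschitz in $y$ and lies between $\eta I$ and $\bar\eta I$. So $g(y,z):=\gamma(\Sigma(y),z)\varphi(y)$ is Lipschitz in $y$ with constant at most $C_\varphi e^{-|z|^2/(4\bar\eta)}$. The substitution $y=x+\sqrt\delta z$ gives, uniformly in $x$,
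$$
\int_{\R^d}Z(\tau,x;l,y)\varphi(y)\,dy-\varphi(x)=\int_{\R^d}\big[g(x+\sqrt\delta z,z)-g(x,z)\big]\,dz=O(\sqrt\delta).
$$
Integrate \eqref{eq:ito} against $\varphi(y)\,dy$ and let $\tau\uparrow l$. By the continuity of $X$ and the bound \eqref{eq:majorant},
\begin{equation}\label{eq:density}
\E\varphi(X_l)=\int_{\R^d}\varphi(y)\,\E\Big[Z(s,X_s;l,y)+\int_s^lK'(v,X_v;l,y)\,dv\Big]dy .
\end{equation}
The expectation on the right is integrable in $y$, again by \eqref{eq:majorant}. Bounded Lipschitz functions determine finite signed measures, so this expectation is a density of $X_l$. Thus \eqref{eq:density} holds for all bounded Borel $\varphi$.

\textbf{Step 3.} Given $\psi\in\Bc$, take $\varphi=\psi(l,\cdot)$ in \eqref{eq:density} and integrate over $(s,T]$ against $\lambda(dl)$. Fubini's theorem applies by \eqref{eq:Gw}. Since $K'\psi(T,\cdot)=0$, we obtain
$$
\E\big[Z\psi(s,X_s)\big]=\E\int_{(s,T]}(\psi-K'\psi)(l,X_l)\,\lambda(dl).
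$$
Choose $\psi=(I-K)^{-1}f$. Then $Z\psi=\Vc^{\pi,m}f$ and
$$
\psi-K'\psi=f+(K-K')\psi=f+(\beta^{\pi,m}-\beta^{\pi',m})\cdot\Dc^{\pi,m}f,
$$
which proves \eqref{eq:rep}.
\end{proof}

For $t\in[0,T]$, we collect the rewards of the self at time $t$ in one bounded function on $Q$:
$$
f_t^{\pi,m}(s,x):=\begin{cases}\tilde r\big((s-t)^+,x,m_s,\pi(s,x)\big),&s<T,\\ F(t,x,m_T),&s=T.\end{cases}
$$
Taking $\pi'=\pi$ in \eqref{eq:rep} gives, for $t<T$ and $\phi\in C_b(Q)$,
\begin{equation}\label{eq:value}
J^{\pi,m}(t,x)=\Vc^{\pi,m}f_t^{\pi,m}(t,x),\qquad
\int_Q\phi(s,x)\,\mu_s^{\pi,m}(dx)\,ds=\int_{\R^d}\Vc^{\pi,m}\big(\phi\mathbf 1_{[0,T)}\big)(0,x)\,\nu(dx).
\end{equation}
The right-hand sides do not depend on the choice of weak solution. Since the second identity determines the continuous flow $\mu^{\pi,m}$, this proves the claim in Remark \ref{rem:weak}.

\subsection{Continuity of the value function}

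Let $L^1_w:=L^1(Q,\,w(s)\,dx\,\lambda(ds))$. For $f_n,f\in\Bc$, we write $f_n\wto f$ if
$$
\sup_n\|f_n\|_w<\infty\qquad\text{and}\qquad\int_Q(f_n-f)\,\phi\,dx\,\lambda(ds)\to0\quad\text{for all }\phi\in L^1_w .
$$
In the next two lemmas, policies are represented by arbitrary Borel versions.

\begin{Lemma}\label{lem:coeff}
Let $(\pi^n,m^n)\to(\pi,m)$ in $\Ec$. Then $\beta^{\pi^n,m^n}\to\beta^{\pi,m}$ weakly-$*$ in $L^\infty(Q)$, and $f_t^{\pi^n,m^n}\wto f_t^{\pi,m}$ for every $t\in[0,T]$.
\end{Lemma}

\begin{proof}
By Assumption \ref{as:main}(iii) and the compactness of $U$,
\begin{equation}\label{eq:unif}
\max_{a\in U}|b(s,x,m^n_s,a)-b(s,x,m_s,a)|\to0\quad\text{for every }(s,x)\in Q,
\end{equation}
and likewise for $r$. For $\phi\in L^1(Q)$, the components of $\phi(s,x)b(s,x,m^n_s,a)$ therefore converge in $\Lb$, by dominated convergence. Now \eqref{eq:pairing} gives the first claim. The same argument applies to $f_t^{\pi^n,m^n}$ on $\{s<T\}$. On $\{s=T\}$ we use that $F(t,\cdot,m^n_T)\to F(t,\cdot,m_T)$ boundedly and pointwise.
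\end{proof}

\begin{Lemma}[Stability of the series]\label{lem:stability}
Let $(\pi^n,m^n)\to(\pi,m)$ in $\Ec$ and $f_n\wto f$. Then $\Vc^{\pi^n,m^n}f_n\to\Vc^{\pi,m}f$ and $\Dc^{\pi^n,m^n}f_n\to\Dc^{\pi,m}f$ at every point of $Q$.
\end{Lemma}

\begin{proof}
A subscript $n$ marks the objects built from $(\pi^n,m^n)$. Let $\psi_n\wto\psi$.

\textbf{Step 1.} We claim that
\begin{equation}\label{eq:pointwise}
k_n\psi_n\to k\psi\ \text{ at every point of }Q,\qquad k\in\{Z,Y,R\}.
\end{equation}
By Assumption \ref{as:main}(iii), $A_n\to A$ boundedly and pointwise. The formulas \eqref{eq:kernels} then show that $k_n\to k$ pointwise. For fixed $(s,x)$, the bounds \eqref{eq:majorant} and \eqref{eq:Gw} give $k_n(s,x;\cdot)\to k(s,x;\cdot)$ in $L^1_w$, by dominated convergence. Hence both terms in $k_n\psi_n-k\psi=(k_n-k)\psi_n+k(\psi_n-\psi)$ tend to zero at $(s,x)$.

\textbf{Step 2.} We claim that $K_n\psi_n\wto K\psi$. The norms are bounded by Lemma \ref{lem:bounds}. Let $\phi\in L^1_w$. The functions $\phi\,R_n\psi_n$ and $\phi\,Y_n\psi_n$ vanish at time $T$ and are bounded by a fixed multiple of $w|\phi|$. By \eqref{eq:pointwise}, they converge in $L^1(Q)$ to $\phi\,R\psi$ and $\phi\,Y\psi$. The drifts $\beta_n$ are uniformly bounded and converge weakly-$*$ by Lemma \ref{lem:coeff}. Therefore
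$$
\int_Q\phi\,(R_n\psi_n+\beta_n\cdot Y_n\psi_n)\,dx\,ds\to\int_Q\phi\,(R\psi+\beta^{\pi,m}\cdot Y\psi)\,dx\,ds,
$$
as claimed.

\textbf{Step 3.} Step 2 and induction give $K_n^jf_n\wto K^jf$ for each $j$. By \eqref{eq:powers}, the tails of $\sum_jK_n^jf_n$ are small in $\Bc$, uniformly in $n$. Thus $(I-K_n)^{-1}f_n\wto(I-K)^{-1}f$. Applying \eqref{eq:pointwise} to this sequence, with $k=Z$ and $k=Y$, completes the proof.
\end{proof}

Applied to constant sequences, these lemmas show that changing $\pi$ on a null set changes neither the operators $\Vc^{\pi,m},\Dc^{\pi,m}$ nor their values on $f_t^{\pi,m}$. Hence $\mu^{\pi,m}$ and the Hamiltonians below are well defined on $\Ec$.

\subsection{Continuity of the Hamiltonian and the population flow}

Define the Hamiltonian of the self at time $t$, and a weighted version of its diagonal, by
\begin{align*}
H_t^{\pi,m}(s,x,a)&:=b(s,x,m_s,a)\cdot\Dc^{\pi,m}f_t^{\pi,m}(s,x)+r\big((s-t)^+,x,m_s,a\big),\\
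\Hc^{\pi,m}(s,x,a)&:=e^{-|x|}\,H_s^{\pi,m}(s,x,a).
\end{align*}
Assumption \ref{as:main}(ii) gives $\|f_t^{\pi,m}-f_{t'}^{\pi,m}\|_w\leq C|t-t'|$. Since $\Dc^{\pi,m}$ is linear, \eqref{eq:VD} yields
\begin{equation}\label{eq:H}
|H_t^{\pi,m}(s,x,a)|\leq Cw(s),\qquad|H_t^{\pi,m}(s,x,a)-H_{t'}^{\pi,m}(s,x,a)|\leq C|t-t'|\,w(s).
\end{equation}
The Hamiltonian is Borel in $(s,x)$ and continuous in $(t,a)$, so it is jointly Borel. Consequently $\Hc^{\pi,m}\in\Lb$.

\begin{Proposition}\label{prop:cont}
The maps $(\pi,m)\mapsto\Hc^{\pi,m}\in\Lb$ and $(\pi,m)\mapsto\mu^{\pi,m}\in\Ks$ are continuous on $\Ec$.
\end{Proposition}

\begin{proof}
Let $(\pi^n,m^n)\to(\pi,m)$. By Lemmas \ref{lem:coeff} and \ref{lem:stability}, $\Dc^{\pi^n,m^n}f_t^{\pi^n,m^n}(s,x)\to\Dc^{\pi,m}f_t^{\pi,m}(s,x)$ for every $(t,s,x)$, in particular for $t=s$. Together with \eqref{eq:unif} and its analogue for $r$, this gives $\max_a|\Hc^{\pi^n,m^n}-\Hc^{\pi,m}|\to0$ pointwise on $Q$. The integrable function $Ce^{-|x|}w(s)$ dominates, so the convergence holds in $\Lb$.

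For the flow, fix $\phi\in C_b(Q)$ and apply Lemma \ref{lem:stability} with $f_n=f=\phi\mathbf 1_{[0,T)}$. The functions $\Vc^{\pi^n,m^n}f(0,\cdot)$ are uniformly bounded and converge everywhere to $\Vc^{\pi,m}f(0,\cdot)$, so their $\nu$-integrals converge. By \eqref{eq:value} and Lemma \ref{lem:flows}, $\mu^{\pi^n,m^n}\to\mu^{\pi,m}$ in $\Ks$.
\end{proof}

\subsection{The set-valued mapping and its fixed point}

As in \cite{WZ}, consider
$$
\Phi(\pi,m):=\Big(\argmax_{\varpi\in\Ac}\,\langle\Hc^{\pi,m},\varpi\rangle\Big)\times\{\mu^{\pi,m}\}\subset\Ec,\qquad(\pi,m)\in\Ec .
$$
We use the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}. It states that a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point, provided its graph is closed and its values are nonempty and convex.

\begin{Proposition}\label{prop:fixed}
There is $(\pi^*,m^*)\in\Ec$ such that $m^*=\mu^{\pi^*,m^*}$ and
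\begin{equation}\label{eq:max}
\tilde H_s^{\pi^*,m^*}(s,x,\pi^*(s,x))=\max_{a\in U}H_s^{\pi^*,m^*}(s,x,a)\qquad\text{for a.e. }(s,x)\in Q .
\end{equation}
\end{Proposition}

\begin{proof}
By Proposition \ref{prop:cont} and \eqref{eq:pairing}, $\langle\Hc^{\pi,m},\varpi\rangle$ is continuous in $(\pi,m,\varpi)$. It is affine in $\varpi$ and $\Ac$ is compact, so $\Phi$ has nonempty convex values. Joint continuity also shows that limits of maximizers are maximizers. Since $\mu^{\pi,m}$ is continuous, the graph of $\Phi$ is closed. Hence $\Phi$ has a fixed point $(\pi^*,m^*)$, and $m^*=\mu^{\pi^*,m^*}$.

Fix a Borel version of $\pi^*$. For $a\in U$, let $N_a\subset Q$ be the Borel set on which $H_s^{\pi^*,m^*}(s,x,a)$ exceeds the left-hand side of \eqref{eq:max}. This set is null, since otherwise replacing $\varpi=\pi^*$ by $\delta_a$ on $N_a$ would increase $\langle\Hc^{\pi^*,m^*},\varpi\rangle$. Letting $a$ range over a countable dense subset of $U$, and using continuity in $a$, gives \eqref{eq:max}.
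\end{proof}

\subsection{The fixed point is an equilibrium}

\begin{Theorem}[Existence of a relaxed equilibrium]\label{thm:main}
Suppose Assumption \ref{as:main} holds and $\nu\in\Pc_2(\R^d)$. Then a relaxed mean-field equilibrium $(\pi^*,m^*)$ in the sense of Definition \ref{def:eq} exists. It can be chosen so that, for all $(t,x)\in[0,T)\times\R^d$, $\pi'\in\Ac$ and $0<\eps\leq T-t$,
\begin{equation}\label{eq:gain}
J^{\pi'\otimes_{t,\eps}\pi^*,m^*}(t,x)-J^{\pi^*,m^*}(t,x)\leq\frac{C\eps^2}{\sqrt{T-t}} .
\end{equation}
\end{Theorem}

\begin{proof}
Take $(\pi^*,m^*)$ from Proposition \ref{prop:fixed}. It satisfies the consistency condition, so it remains to prove \eqref{eq:gain}. Write $H:=H^{\pi^*,m^*}$ and $\pi^\eps:=\pi'\otimes_{t,\eps}\pi^*$. Let $X$ solve \eqref{eq:sde} under $(\pi^\eps,m^*)$ with $X_t=x$. The definition of $J$ gives the first line below, and \eqref{eq:value} and \eqref{eq:rep} give the second:
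\begin{align*}
J^{\pi^\eps,m^*}(t,x)&=\E\int_{(t,T]}f_t^{\pi^\eps,m^*}(s,X_s)\,\lambda(ds),\\
J^{\pi^*,m^*}(t,x)&=\E\int_{(t,T]}\Big[f_t^{\pi^*,m^*}+(\beta^{\pi^*,m^*}-\beta^{\pi^\eps,m^*})\cdot\Dc^{\pi^*,m^*}f_t^{\pi^*,m^*}\Big](s,X_s)\,\lambda(ds).
\end{align*}
The integrands agree for $s>t+\eps$ and for $s=T$. Subtracting,
$$
J^{\pi^\eps,m^*}(t,x)-J^{\pi^*,m^*}(t,x)
=\E\int_t^{t+\eps}\Big[\tilde H_t\big(s,X_s,\pi'(s,X_s)\big)-\tilde H_t\big(s,X_s,\pi^*(s,X_s)\big)\Big]ds .
$$
With $H_s$ in place of $H_t$, the right-hand side would be nonpositive by \eqref{eq:max}. The null set in \eqref{eq:max} does not contribute, because $X_s$ has a density for $s>t$ by Proposition \ref{prop:rep}. By \eqref{eq:H}, this replacement changes the right-hand side by at most
$$
C\eps\int_t^{t+\eps}w(s)\,ds=2C\eps\big(\sqrt{T-t}-\sqrt{T-t-\eps}\big)\leq\frac{2C\eps^2}{\sqrt{T-t}} .
$$
This proves \eqref{eq:gain}. Dividing by $\eps$ and letting $\eps\downarrow0$ gives Definition \ref{def:eq}(a).
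\end{proof}

\begin{Remark}
By Remarks \ref{rem:compare} and \ref{rem:weak}, Theorem \ref{thm:main} contains the existence theorem of \cite{WZ}. Under their stronger assumptions, Wang and Zhou also show that the equilibrium value function is a $W^{1,2}_p$ solution of the EHJB equation, locally in space. That property is not part of Definition \ref{def:eq}, and we neither use nor reprove it. In our argument spatial derivatives fall only on the Gaussian kernel, which is why no regularity of the value function or of the state densities is needed.
\end{Remark}

\end{document}
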